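# A Sharp Threshold for Recovering Linear Causal Structure from Overlapping Variable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a linear causal system is observed only through datasets that each record some of its variables. Danks (2002) asked what such datasets reveal about the whole. We show that they typically reveal everything that the complete covariance matrix would. Let the true graph be a random DAG on $n$ variables with edge probability $p$, and let each variable be measured together with at least $qn$ others, in an otherwise arbitrary design. Suppose that $q\ge(1+\varepsilon)p$ and $pn\ge(q^{-1}\log n)^{21}$. Then, with high probability and for almost all parameter values, every sparsest model that fits the measured covariances is Markov equivalent to the truth. It also has the true joint covariance matrix, up to unavoidable signs if the design is disconnected. The threshold $q=p$ is sharp. In particular, two datasets that each contain half of the variables and share just one of them suffice, from polylogarithmic average degree up to any fixed density below $1/2$. With no shared variable, they still determine the equivalence class.

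## 1 The Problem of Variables Never Measured Together

Large systems are seldom measured all at once. A survey rotates its questions, a recording session covers part of a neural population, and the records of two agencies often cannot be linked. We are left with datasets over subsets $S_1,\dots,S_k$ of a variable set $V$, drawn from one population, and many pairs of variables occur together in none of them.

Danks [5] asked what these datasets reveal about the causal structure of $V$. He gave rules that use independence relations to exclude certain edges. He also observed that in linear systems the sizes of the correlations can exclude more, and left open how far such parametric reasoning goes. We take up two questions for linear systems:

1. Can the datasets determine the whole structure, including the edges and covariances between variables never measured together?
2. If so, how much must be measured, and how much must the datasets overlap?

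For example, suppose that a large health survey and an equally large economic survey have only *Age* in common. One would expect a single shared variable to say very little about which economic variables directly affect which health variables.

We prove that, for a typical generating graph, the answer to question 1 is nevertheless yes. The answer to question 2 does not involve the size of the overlap. Each variable needs to be measured together with slightly more variables than the average degree of the graph, and this constant cannot be improved. Section 3 states these results, and Section 4 proves the main one.

Much earlier work enumerates the graphs consistent with the observed independencies [18,19]. In simulations, their number grows quickly as the overlap shrinks [11]. Mayo-Wilson showed that this approach can lose information [9], whereas linear Gaussian systems lose none if every pair is measured together [10]. Tsamardinos, Triantafillou and Lagani predict unmeasured correlations in particular small configurations [20]. Non-Gaussian errors give further identification results [7], including recovery of the joint distribution when each of two datasets omits one variable [15].

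Covariance completion has been studied for a known DAG whose edges are all measured [3], and for factor models with at least as many shared variables as factors [1]. For undirected graphs, Vinci, Dasarathy and Allen recover a superset of the unmeasured edges [21]. Our theorem uses covariances alone, assumes no knowledge of the graph or its order, and allows nearly every edge to be unmeasured. We know of no earlier threshold for this problem.

## 2 Linear Bayesian Networks

### 2.1 The Formalism

A linear model on a directed acyclic graph (DAG) $G$ over $V$ consists of equations
$$X_c=\sum_{u\in pa(c)}\lambda_{cu}X_u+\eta_c ,$$
with independent centered Gaussian errors $\eta_c$ of variances $\omega_c$. As in [5], $V$ is causally sufficient, although the individual $S_i$ need not be. Write $\theta=(\lambda,\omega)$, and let $e(G)$ be the number of edges. With $\Lambda=(\lambda_{cu})$, the total effects and the covariances are
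$$T=(\mathrm{Id}-\Lambda)^{-1},\qquad \Sigma=(\sigma_{uw})=T\,\mathrm{diag}(\omega)\,T^{\top}.$$
Let $t_u$ and $a_u$ be column $u$ of $T$ and of $\Sigma$, respectively. These are polynomials in $\theta$, so they also make sense for complex parameters. Every variable counts as its own ancestor and descendant. If $w$ is not a descendant of $c$, then
$$\sigma_{cw}=\sum_{u\in pa(c)}\lambda_{cu}\sigma_{uw}.\tag{1}$$

Call $\theta$ *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost every real $\theta$ is generic. We use three standard facts about generic $\theta$:

- The support of $t_v$ is the set of descendants of $v$, and $\sigma_{uw}\neq0$ if $u$ and $w$ have a common ancestor.
- The rank of a matrix of rational polynomials in $\theta$ is at least its rank at any special parameter value.
- $\det\Sigma_{\{u\}\cup Z,\{w\}\cup Z}=0$ exactly when $Z$ d-separates $u$ and $w$ [16,17].

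The derivative $D$ of $\Sigma$ along a tangent vector $\dot\theta=(\dot\lambda,\dot\omega)$ is a *tangent matrix*. The partial derivatives are
$$\partial\Sigma/\partial\omega_v=t_vt_v^{\top},\qquad \partial\Sigma/\partial\lambda_{xu}=t_xa_u^{\top}+a_ut_x^{\top},\tag{2}$$
and differentiating (1) gives
$$D_{cw}=\sum_{u\in pa(c)}\left(\dot\lambda_{cu}\sigma_{uw}+\lambda_{cu}D_{uw}\right).\tag{3}$$

A set is *ancestral* if it contains the parents of its members. Its covariances depend only on its own parameters, which can be recovered from them by regression. Hence, at generic $\theta$, $D$ vanishes on an ancestral set exactly when $\dot\theta$ does.

### 2.2 Designs and Random Graphs

A *design* is a family $S_1,\dots,S_k$ that covers $V$, where $|V|=n$. Let $O=\bigcup_i S_i\times S_i$, so that the datasets reveal exactly $\Sigma|_O$. Let $H$ be the undirected graph joining distinct variables that are measured together, and let $N(v)$ be the neighborhood of $v$ in $H$.

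A complete DAG fits any covariance matrix, so some preference for simplicity is necessary. As is common with complete data [14], we prefer fewer edges. Given a generic model $(G,\theta)$, a *rival* is any DAG $G'$ over $V$, with real or complex parameters $\theta'$, such that
$$e(G')\le e(G)\quad\text{and}\quad\Sigma'|_O=\Sigma|_O .$$
Nothing else is assumed about a rival. Primes always refer to it.

The design *identifies* $G$ if, for every generic $\theta$ and every rival:

- $G'$ is Markov equivalent to $G$; and
- $\sigma'_{uw}=s_us_w\sigma_{uw}$ for all $u,w$, where the signs $s_u=\pm1$ are constant on each component of $H$.

No stronger conclusion is possible, since negating every variable in a component changes no dataset's distribution. If $H$ is connected, the second condition says that $\Sigma'=\Sigma$.

Finally, $\mathbb G(n,p)$ is the usual random DAG: order $V$ uniformly at random, and include each forward edge independently with probability $p$. The design is fixed before the graph is drawn. Our two questions now become one: which designs identify $\mathbb G(n,p)$?

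## 3 Integrating Overlapping Covariances

### 3.1 The Threshold

In the following theorems $\varepsilon>0$ is fixed, while $p$, $q$ and the design may depend on $n$.

**Theorem 1.** *Suppose that $|N(v)|\ge qn$ for every variable $v$, and that*
$$q\ge(1+\varepsilon)p,\qquad pn\ge(q^{-1}\log n)^{21}.$$
*Then the design identifies $G\sim\mathbb G(n,p)$ with probability tending to one.*

The proof is in Section 4. Below the threshold, even knowing the graph is not enough.

**Theorem 2.** *Let $pn\to\infty$. Say that $G$ is underdetermined if, for almost every real $\theta$, infinitely many covariance matrices of models on $G$ agree with $\Sigma$ on $O$.*

*(a) If the average of $|N(v)|$ is at most $(1-\varepsilon)pn$, then $G$ is underdetermined with probability $1-o(1)$.*

*(b) If a fraction $\beta$ of the variables have $|N(v)|\le(1-\varepsilon)pn$, then $G$ is underdetermined with probability at least $\beta-o(1)$.*

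*Proof.* (a) With probability $1-o(1)$, $G$ has more edges than $H$, so there are more parameters than measured entries. By the constant rank theorem, almost every $\theta$ lies on a curve along which $\Sigma|_O$ is constant. Distinct parameters on $G$ give distinct matrices $\Sigma$.

(b) With probability at least $\beta-o(1)$, the last variable $c$ has more than $|N(c)|$ parents. Its coefficients can then move along a line without changing (1) for any $w\in N(c)$. For small moves, a positive $\omega_c$ restores $\sigma_{cc}$. Q.E.D.

### 3.2 A Small Example

Let $X$ be the only parent of $Y_1,Y_2,Y_3$, and let $Y_1$ be the only parent of $Z$. Take the datasets $\{X,Z\}$ and $\{Y_1,Y_2,Y_3\}$, so that no edge has both ends in one dataset. Writing $r$ for correlation, the trek rule gives
$$r_{XY_1}^2=\frac{r_{Y_1Y_2}\,r_{Y_1Y_3}}{r_{Y_2Y_3}},\qquad r_{XY_i}=\frac{r_{Y_1Y_i}}{r_{XY_1}}\quad(i=2,3),\qquad r_{Y_1Z}=\frac{r_{XZ}}{r_{XY_1}}.$$
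Given the graph, every correlation is therefore determined up to one sign. The last formula uses $X$ as an instrument for the parent of $Z$. A childless variable with $d$ parents needs $d$ instruments, which is the source of the threshold.

This graph is not identified, however. A complete graph on $Y_1,Y_2,Y_3$, together with $X\to Z$, also has four edges and fits. Theorem 1 says that in a large random graph all such alternatives disappear.

### 3.3 Learning from Pieces

We first specialize to two datasets, the case studied in [5].

**Corollary 1.** *Fix $\alpha>0$, and let $(\log n)^{22}/n\le p\le(1-\varepsilon)\alpha$. Two datasets that cover $V$ and each contain at least $\alpha n$ variables identify $\mathbb G(n,p)$ with probability tending to one. If they share a variable, every rival has the true joint distribution.*

This is Theorem 1 with $q=\alpha-1/n$. For two halves sharing one variable, Theorem 2 shows that the critical density is exactly $1/2$.

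The studies can also be very small. Take $p=n^{-1/23}$, let $H$ be any regular graph of degree $(1+\varepsilon+o(1))pn$, and run a two-variable study on each of its edges. With high probability, all but a vanishing fraction of the causal edges join variables never measured together. Yet $G$ is identified, from only $1+\varepsilon+o(1)$ studies per edge of $G$.

Identification also yields a consistent learner. Suppose that each dataset has $\nu$ independent samples. Let $d(G')$ be the Euclidean distance from the sample covariances on $O$ to the set of vectors $\Sigma'|_O$ produced by real models on $G'$.

**Corollary 2.** *Under the hypotheses of Theorem 1, with probability tending to one $G$ has the following property. For almost every $\theta$, the probability that all minimizers of $\nu\,d(G')^2+e(G')\log\nu$ are Markov equivalent to $G$ tends to one as $\nu\to\infty$.*

*Proof.* Since $\nu d(G)^2$ is bounded in probability, graphs with more edges than $G$ eventually lose to $G$. Let $e(G')\le e(G)$. The score of $G'$ grows linearly in $\nu$ unless $\xi=\Sigma|_O$ lies in the closure of its set of vectors.

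In that case $\xi$ lies on the irreducible $\mathbb Q$-variety parameterized by $G'$, whose dimension is at most $n+e(G)$. Lemma 5 below shows that $\xi$ has transcendence degree $n+e(G)$. Thus $\xi$ is a generic point of the variety, and by Chevalley's theorem it has a complex preimage $\theta'$. This is a rival, so $G'$ is equivalent to $G$. Q.E.D.

## 4 Recovering the Full Structure

We first show that the parameters of $G$ are locally determined. It follows that any rival is generic, and that its tangent matrices are also tangent to the true model on $O$. The rank-one matrices in (2) then force the rival to follow the true order, except near its two ends. Next we recover each variable's covariances by intersecting subspaces attached to its children. Finally we deal with the two ends.

Several ingredients have precedents. Comparing tangent spaces at a generic point is familiar from Connelly's work on global rigidity [4], and dimension counting is used for sparsest causal models in [2]. Subspace intersection is used in dictionary learning [12]. Our last step is a form of sparse instrumental variable regression [8,13].

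### 4.1 Properties of the Design and the Graph

Throughout, $n$ is large. Put $\rho=1/(1+\varepsilon/2)$, and fix $0<\delta<1/10$ such that $(1+3\delta)(1+\varepsilon/2)\le(1-4\delta)(1+\varepsilon)$. Define
$$R=\lceil q^{-1}\log n\rceil,\qquad \ell=\lceil R^7/p\rceil,\qquad \tau=R^5\ell,\qquad n_0=n-2\tau,$$
$$m_0=R^3\ell,\qquad m_1=R^6\ell,\qquad m_2=R^9\ell,\qquad m_3=2m_2 .$$
The hypotheses give $R^{13}\ell=o(n)$. A quantity is *negligible* if it is $n^{-\omega(1)}$, uniformly in the indices involved. A union of polynomially many negligible events is negligible.

We need some sets that depend only on the design. Call $w,w'$ *close* if $|N(w)\cap N(w')|\ge n/R^3$, and let $Cl(w)$ be the set of variables close to $w$. We have $\sum_{w'}|N(w)\cap N(w')|\ge|N(w)|\,qn$. The variables not close to $w$ contribute at most $n^2/R^3$ in total, and each other variable contributes at most $|N(w)|$. Hence
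$$|Cl(w)|\ge qn-n/(qR^3)\ge(1-\delta)qn .$$

Next, let
$$M(c)=\{w\in N(c):|N(c)\setminus Cl(w)|\le\delta qn\},\qquad Y=\{c:|M(c)|\ge qn/2\}.$$
There are at most $n^3/R^3$ triples $(c,w,w')$ in which $w,w'\in N(c)$ are not close. Each $c\notin Y$ accounts for at least $\delta q^2n^2/2$ of them. Therefore $|V\setminus Y|=o(qn)$.

Let $\mathcal F$ consist of the sets $N(v)$, $Cl(v)$, $M(v)$, $Y$ and their pairwise intersections, keeping only those of size at least $n/R^3$. A member of $\mathcal F$ is *large* if its size is at least $(1-\delta)qn$.

We generate $G$ in $n$ steps. At step $c$, place a uniformly random unused variable in position $c$. Form a set $Q_c$ by including each earlier variable independently with probability $p/\rho$. Then keep each member of $Q_c$ as a parent independently with probability $\rho$. From now on variables are named by their positions, $[j]=\{1,\dots,j\}$, and intervals are intervals of positions within $[n]$. The parameters are generic. All ranks below are the same for every generic choice.

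**Lemma 1.** *Outside a negligible event, the following hold for all $F\in\mathcal F$.*

*(P1) Every interval $J$ with $|J|\ge\ell$ satisfies $|F\cap J|\ge(1-\delta)|F||J|/n$.*

*(P2) If $x\ge v+\ell$, then $x$ is a descendant of $v$. Also, $\sigma_{uw}\ne0$ whenever $\max(u,w)>2\ell$.*

*(P3) If an interval $X$ precedes an interval $J$, and $|J|\ge\max(\ell,R^4|X|)$, then the members of $X$ have distinct children in $F\cap J$. The matrices $\Lambda_{F\cap J,X}$ and $T_{F\cap J,X}$ have full column rank.*

*(P4) Every $c>\ell$ has a parent in $F$. If $n/2<c<x$, then $x$ has a parent $y\le n/2$ outside $pa(c)$.*

*(P5) If $F$ is large, $m_0\le j<c\le(1+2\delta)j$ and $u<c$, then the vectors $a_x$, $x\in Q_c\cup\{u\}$, are linearly independent on the coordinates $F\cap(\delta j,j]$.*

*Proof.* (P1) is the Chernoff bound for sampling without replacement [6], since the mean is at least $R^4$. Condition on an order satisfying it.

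For (P2), expose the positions after $v$ in turn. If $v$ has $d$ descendants so far, the next variable is a descendant with probability at least $\min(dp,1)/2$. From any state, the expected time to reach $p^{-1}\log^2n$ descendants is therefore $O(p^{-1}\log^2n)$. By repeated use of Markov's inequality, it takes fewer than $\ell$ steps outside a negligible event. Each later variable then fails to be a descendant with probability at most $e^{-\log^2n}$. If $u\le w$ and $w>2\ell$, then either $u$ is an ancestor of $w$, or both descend from variable 1.

For (P3), choose the children greedily. At each choice at least $\ell/(4R^3)$ members of $F\cap J$ are unused, so the choice fails with probability at most $e^{-R^4/4}$. The rank claims follow by setting the chosen coefficients to one and all others to zero.

Each instance of (P4) fails with probability at most $e^{-R^4/2}$ or $(1-p(1-p))^{\lfloor n/2\rfloor}$. Both are negligible, since $p\le1/(1+\varepsilon)$.

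For (P5), write $Q=Q_c\cup\{u\}$ and $I=F\cap(\delta j,j]$. We have $|I|\ge(1-3\delta)qj$. Outside a negligible event,
$$|Q|\le(1+3\delta)pj/\rho\le(1-4\delta)qj .$$
Match each member of $Q\cap I$ to itself. Greedily match the other members of $Q$ to distinct variables of $I\setminus Q$ adjacent to them in $G$. There are always at least $\delta qj$ unused candidates. The edges examined lie within $[c-1]$, are independent of $Q_c$, and are examined only once. So failure is negligible.

Now set the matching coefficients and all error variances to one, and all other coefficients to zero. The submatrix of $\Sigma$ between $Q$ and its partners becomes diagonal and nonsingular. Q.E.D.

### 4.2 Two Consequences of Random Parent Sets

Let $L_c$ be the span of $\{a_u:u\in pa(c)\}$. We write $|_I$ for restriction to the coordinates $I$, and put $\dim(Z\bmod L)=\dim(Z+L)-\dim L$.

Near the threshold, $L_c$ fills most of the space of measured coordinates. The next lemma shows that it still misses a fixed fraction of any previously chosen subspace.

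**Lemma 2.** *Let $m_0\le j<c\le(1+2\delta)j$, $u<c$ and $I=N(c)\cap[j]$. Let $Z\subseteq\mathbb C^I$ be a subspace determined by the first $c-1$ steps and the variable placed in position $c$. Put $g=\dim(Z\bmod\langle a_u|_I\rangle)$ and $h=\dim(Z\bmod L_c|_I)$. Then, up to a negligible additive error,*
$$\mathbb E\big[\mathbf 1\{u\in pa(c)\}\,h\big]\ \ge\ p(1-\rho)\,\mathbb E\,g .$$

*Proof.* Condition on the data determining $Z$, and on $Q_c$. Suppose that $u\in Q_c$ and that the vectors $a_x|_I$, $x\in Q_c$, are independent. Work modulo $a_u|_I$.

The part of $Z$ lying in the span of the other vectors is a space of coefficient vectors indexed by $Q_c\setminus\{u\}$. It has dimension at most $g$, so it projects injectively onto some set $\Gamma$ of at most $g$ coordinates. Those of its members that lie in $L_c|_I$ are supported on $pa(c)$. Hence $h\ge g-|\Gamma\cap pa(c)|$ when $u\in pa(c)$. The conditional expectation of $\mathbf 1\{u\in pa(c)\}h$ is therefore at least $\rho(1-\rho)g$.

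The event $u\in Q_c$ has probability $p/\rho$, independently of $g$. Linear independence fails with negligible probability by (P5), and $g\le n$. Q.E.D.

The first consequence is local identifiability, even when the early variances are withheld.

**Lemma 3.** *Outside a negligible event, the following holds for $m\in\{m_0,m_1\}$ and $j\ge R^3m$. Suppose that a tangent vector of the model on $[j]$ has $D=0$ on $O\cap[j]^2$, except possibly at the entries $D_{ww}$ with $w\le m$. Then the tangent vector is zero.*

*Proof.* For $i\ge m$, let $K_i$ be the space of such vectors on $[i]$. We first make two observations, assuming (P1)–(P5).

First, restriction from $K_{i+1}$ to $K_i$ is injective. Let $c=i+1$, and suppose that a vector in $K_{i+1}$ vanishes on $[i]$. Then (3) and (P5), on $N(c)\cap[i]$, give $\dot\lambda_c=0$. Hence $\dot\omega_c=D_{cc}=0$.

Second, let $i\ge2m$, and let $\mathcal A$ be a family of neighborhoods $N(v)$ that covers $V$. Suppose that a vector in $K_i$ satisfies
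$$D_{uw}=\gamma(u,B)\,\sigma_{uw}\qquad(u\le2m,\ B\in\mathcal A,\ w\in B\cap[i])$$
for some scalars $\gamma(u,B)$. We claim that the vector is zero.

If $u\in A\cap[2m]$ and $w\in B\cap(m,2m]$, symmetry and (P2) give $\gamma(u,B)=\gamma(w,A)$. Thus $\gamma(u,B)$ has a common value $\gamma(A,B)=\gamma(B,A)$ for all $u\in A\cap[2m]$. A diagonal entry beyond $m$ shows that $\gamma(A,A)=0$.

Given $A,C\in\mathcal A$, choose $c\in A\cap(m,2m]$ and a parent $u\in C$ of $c$. Compare coefficients in (3) on $B\cap[c-1]$, using (P5). For every $B\in\mathcal A$, this gives
$$\gamma(A,B)\lambda_{cu}=\dot\lambda_{cu}+\gamma(C,B)\lambda_{cu}.$$
Taking $B=A$ and $B=C$ yields $-\gamma(A,C)\lambda_{cu}=\dot\lambda_{cu}=\gamma(A,C)\lambda_{cu}$. So $\gamma=0$, and the vector vanishes on $[2m]$. The first observation proves the claim.

We now show that $\dim K_i$ decays. For an unused variable $v$ and $u\le2m$, let $Z_u(v)$ be the space of rows $D_{u,N(v)\cap[i]}$ arising from $K_i$. Let $g_u(v)$ be its dimension modulo $a_u$. Draw $v_1,\dots,v_{4R}$ independently from the unused variables. By (P1) for $(i,n]$, their neighborhoods cover $V$ with probability at least $1-n(1-q/2)^{4R}\ge1/2$. When they do, the second observation gives $\sum_r\sum_ug_u(v_r)\ge\dim K_i$. The average of $\sum_ug_u(v)$ over unused $v$ is therefore at least $\dim K_i/(8R)$.

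Put $c=i+1$ and $I=N(c)\cap[i]$. By (3), the image of $K_{i+1}$ lies in the kernel of
$$K_i\to\mathbb C^I/L_c|_I,\qquad \dot\theta\mapsto\sum_{u\in pa(c)}\lambda_{cu}D_{u,I}.$$
Both spaces are defined over the field of the earlier parameters, and the $\lambda_{cu}$ are algebraically independent over that field. The rank of the map is thus at least its rank when one coefficient is one and the others are zero. For every parent $u\le2m$, we obtain
$$\dim K_i-\dim K_{i+1}\ge\dim\big(Z_u(c)\bmod L_c|_I\big).$$

Outside a negligible event there are at most $4pm$ such parents. Sum over them, divide by $4pm$, and apply Lemma 2. All dimensions are at most $n^2$, so exceptional events contribute only negligible errors. Up to those errors, for $2m\le i<R^3m$,
$$\mathbb E\dim K_{i+1}\le\Big(1-\frac{1-\rho}{32Rm}\Big)\,\mathbb E\dim K_i .$$
Since $R\ge\log n$, it follows that $\mathbb E\dim K_{R^3m}$ is negligible. The first observation covers all larger $j$. Q.E.D.

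The second consequence is that the children of a variable nearly single out its covariances.

**Lemma 4.** *Outside a negligible event, the following holds for $m_0\le u\le n_0$ and $j=u+\ell$. Suppose that $z\in\mathbb C^{[j]}$ satisfies*
$$z|_{N(c)\cap[j]}\in L_c|_{N(c)\cap[j]}\tag{4}$$
*for every child $c\in(j,j+\ell]$ of $u$. Then $z_w\sigma_{uw'}=z_{w'}\sigma_{uw}$ for all close $w,w'\le j$.*

*Proof.* Let $Z_*$ be the space of vectors satisfying the conclusion. Let $Z_i$ be the space satisfying (4) for the children in $(j,i]$. Put $\Phi_i=0$ if $Z_i\subseteq Z_*$, and $\Phi_i=\dim Z_i$ otherwise.

Assume (P1) and (P2). For $z\in Z_*$, the ratio $z_w/\sigma_{uw}$ is constant on each connected component of the closeness relation on $[j]$. Each component has at least $qj/2$ members, so $\dim Z_*\le2/q\le R-1$. Consequently
$$\dim(Z_i\bmod Z_*)\ge\Phi_i/R .$$

For an unused variable $v$, let $g(v)$ be the dimension of $Z_i|_{N(v)\cap[j]}$ modulo $a_u$. Draw $6R^4$ unused variables independently. By (P1), with probability at least $1-n^2e^{-3R}\ge1/2$, every close pair lies within one of their neighborhoods. In that case, a vector proportional to $a_u$ on each of these neighborhoods belongs to $Z_*$. So the sum of their values of $g$ is at least $\Phi_i/R$. The average of $g(v)$ is therefore at least $\Phi_i/(12R^5)$.

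Let $c=i+1$ and $I=N(c)\cap[j]$. If $\Phi_i>0$ and $c$ is a child of $u$, then $\Phi_i-\Phi_{i+1}\ge\dim(Z_i|_I\bmod L_c|_I)$. Apply Lemma 2, with $Z=Z_i|_I$ when $\Phi_i>0$ and $Z=0$ otherwise. Up to a negligible error,
$$\mathbb E\,\Phi_{i+1}\le\Big(1-\frac{p(1-\rho)}{12R^5}\Big)\,\mathbb E\,\Phi_i .$$
After $\ell$ steps the expectation is negligible. Q.E.D.

### 4.3 Recovering the Order

Now fix a graph satisfying Lemmas 1, 3 and 4, a generic $\theta$, and a rival $(G',\theta')$. Let $f(x)$ be the earliest variable, in the true order, among the $G'$-descendants of $x$. Note that $f(x)\le x$ and $f(f(x))=f(x)$.

**Lemma 5.** *(a) The field $\mathbb Q(\Sigma|_O)$ has transcendence degree $n+e(G)$, and $\theta'$ is generic. Every tangent matrix of the rival agrees on $O$ with a tangent matrix of the true model.*

*(b) If $u\to x$ in $G'$ and $c=f(x)>m_1$, then $a'_u|_I\in L_c|_I$ for $I=N(c)\cap[c-1]$.*

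*Proof.* (a) By Lemma 3, the Jacobian of $\theta\mapsto\Sigma|_O$ is injective. The Jacobian criterion gives the transcendence degree. The field $\mathbb Q(\theta')$ contains $\mathbb Q(\Sigma|_O)$ and has at most $n+e(G)$ generators, so these are algebraically independent.

A directional derivative in $\theta'$ is thus a derivation $\partial:\mathbb Q(\theta')\to\mathbb C$. Restrict it to $\mathbb Q(\Sigma|_O)$, and extend the restriction to the algebraic extension $\mathbb Q(\theta)$. This is possible in characteristic zero. By the chain rule, $\dot\theta=\partial\theta$ gives the required tangent matrix.

(b) Apply (a) to $t'_xa_u'^{\top}+a'_ut_x'^{\top}$. This matrix vanishes on $[c-1]^2$, so by Lemma 3 the corresponding true tangent vector vanishes on $[c-1]$. Equation (3) now gives $t'_x(c)\,a'_u|_I=D_{c,I}\in L_c|_I$, and $t'_x(c)\ne0$. Q.E.D.

**Lemma 6.** *Let $b\in\mathbb C^n$ have its first nonzero coordinate at $v$, where $m_1<v\le n-\tau$. If $bb^{\top}$ agrees on $O$ with a true tangent matrix $D$, then*
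$$b(x)=\pm\, b(v)\,t_v(x)\qquad\text{for all variables }x\in[v,(1+\delta)v].$$

*Proof.* Call this interval $J$. By Lemma 3, the tangent vector vanishes on $[v-1]$. We show by induction on $c\in J$ that $\dot\lambda_c=0$ and $D_{c,[v-1]}=0$. On $I=N(c)\cap[v-1]$ we have $D_{c,I}=0$, so (3) and the induction hypothesis give $\sum_u\dot\lambda_{cu}a_u|_I=0$. By (P5), $\dot\lambda_c=0$, and then (3) gives $D_{c,[v-1]}=0$.

Thus only error variances move, and on $J\times J$
$$D=\sum_{x\in J}\dot\omega_x\,t_xt_x^{\top},\qquad\dot\omega_v=b(v)^2\neq0 .$$

Fix $x\in(v,v+2\ell)$. By (P3), choose a child $y\in[v+2\ell,v+3\ell)$ of $v$, and a child $y'\in Cl(y)\cap[v+3\ell,v+4\ell)$ of $x$. Put
$$X=[v,v+4\ell),\qquad U=N(y)\cap N(y')\cap[v+4\ell,v+\tau).$$
These sets lie in $J$. All entries of
$$D_{U,\{y,y'\}}=T_{U,X}\ \mathrm{diag}(\dot\omega_X)\ T_{\{y,y'\},X}^{\top}$$
are measured, so this matrix has rank at most one. Its first factor has full column rank by (P3). Hence the product of the other two factors has rank at most one, and
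$$\dot\omega_v\,\dot\omega_x\det T_{\{y,y'\},\{v,x\}}=0 .$$
The determinant is nonzero, as we see by keeping only the edges $v\to y$ and $x\to y'$. So $\dot\omega_x=0$.

It follows that $D_{xy}=b(v)^2t_v(x)t_v(y)$ for all $x\in J$ and $y\in[v,v+2\ell)$. The diagonal entries prove the lemma on $[v,v+2\ell)$. For any other $x\in J$, choose $y\in N(x)\cap[v+\ell,v+2\ell)$. Then $b(x)b(y)=D_{xy}$, and $b(y)=\pm b(v)t_v(y)$ is nonzero by (P2). Dividing finishes the proof. Q.E.D.

**Lemma 7.** *(a) For $m_3\le j\le n-\tau$, we have $f(j)=j$, and $[j]$ is ancestral in $G'$.*

*(b) If $m_3\le u<c\le\min((1+\delta)u,\,n-\tau)$, then $u\to c$ is in $G'$ exactly when it is in $G$.*

*Proof.* (a) By (2) and Lemma 5, we may apply Lemma 6 to $b=t'_x$. So, if $m_1<f(x)\le n-\tau$, the $G'$-descendants of $x$ and the $G$-descendants of $f(x)$ coincide on $[f(x),(1+\delta)f(x)]$.

Call $x$ *settled* if $f(x)=x$ or $f(x)>n-\tau$. Suppose that $f(v)=v$ and $m_1<v\le n-\tau$. We claim that every $x\in[v+\ell,(1+\delta)v]$ is settled. By (P2), $x$ descends from $v$ in $G$, hence also in $G'$. Thus $c=f(x)\ge v$. If $c\le n-\tau$, the previous paragraph applies to both $x$ and $c$. It shows that they have the same $G'$-descendants in $[c,(1+\delta)c]$, an interval containing $x$. Each of $x,c$ is then a $G'$-descendant of the other, so $x=c$.

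To start the process, choose $w\in[m_2]$ with no other $G'$-descendant in $[m_2]$. On $[m_2]^2$, the only nonzero entry of $t'_wt_w'^{\top}$ is at $(w,w)$. Lemma 5, and Lemma 3 with $m=m_1$, give $w>m_1$. Also $f(w)=w$.

Every $x\ge w+\ell$ is now settled, by induction on $x$. If $x\le(1+\delta)w$, use the claim with $v=w$. Otherwise use $v=x-\tau$. Since $\delta w\ge2\tau$, this $v$ lies in $[w+\ell,n-\tau]$, so $f(v)=v$ by induction, and $x\in[v+\ell,(1+\delta)v]$. As $w+\ell\le m_3$, part (a) follows.

(b) Let $J$ be any subinterval of $[u,c]$. By (a), directed paths between members of $J$ stay within $J$ and run forward, in both graphs. Hence $T_{J,J}=(\mathrm{Id}-\Lambda_{J,J})^{-1}$, and likewise for the rival. By Lemma 6, the entries of $T_{J,J}$ and $T'_{J,J}$ agree up to sign. So $\Lambda_{J,J}$ and $\Lambda'_{J,J}$ generate the same field.

Comparing transcendence degrees, the two graphs have the same number $e(J)$ of edges within $J$. In either graph, the indicator of $u\to c$ is
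$$e([u,c])-e((u,c])-e([u,c))+e((u,c)).$$
Q.E.D.

### 4.4 Recovering the Covariances

**Lemma 8.** *There are signs $s_u$ such that $\sigma'_{uw}=s_us_w\sigma_{uw}$ for all $u,w\le n_0$.*

*Proof.* Call the sets $Cl(w)$ with $w\le\ell$ *blocks*. They are large. They cover $V$, because every $Cl(x)$ meets $[\ell]$.

*Step 1: the ratios depend only on blocks.* Let $u\in[m_3,n_0]$. By Lemma 7, each $G$-child $c\in(u+\ell,u+2\ell]$ of $u$ is also a $G'$-child, and has $f(c)=c$. By Lemma 5(b), the vector $a'_u$ satisfies (4). Lemma 4 then shows that, for each block $B$, the ratio $\sigma'_{uw}/\sigma_{uw}$ has a constant value $\gamma(u,B)$ for $w\in B\cap[u+\ell]$.

If $u\in A$ and $w\in B$ both lie in $[m_3,n_0]$, and $|u-w|\le\ell$, symmetry gives $\gamma(u,B)=\gamma(w,A)$. By (P1), any two consecutive members of $A\cap[m_3,n_0]$ lie in an interval of $\ell+1$ positions within $[m_3,n_0]$, and this interval meets $B$. So they have the same value of $\gamma(\cdot,B)$. Call this value $\gamma(A,B)$. It is symmetric in $A$ and $B$, and $\gamma(A,A)=1$ because variances are measured. We have shown that
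$$\sigma'_{uw}=\gamma(A,B)\,\sigma_{uw}\qquad(u\in A,\ w\in B,\ m_3\le\max(u,w)\le n_0).\tag{5}$$

*Step 2: the ratios are signs.* Let $c\in Y\cap(n/4,n/2]$ lie in the block $A$. Every block contains such a variable, by (P1) and the bound on $|V\setminus Y|$. For each $u$, let $A_u$ be any block containing $u$. By Lemma 7, the sets $[c-1]$ and $[c]$ are ancestral in both graphs. For every block $B$, equations (1) and (5) therefore give
$$\gamma(A,B)\sum_{u\in pa(c)}\lambda_{cu}a_u=\sum_{u\in pa'(c)}\lambda'_{cu}\,\gamma(A_u,B)\,a_u\qquad\text{on }B\cap[m_3,c).\tag{6}$$

Choose $w\in M(c)\cap[\ell]$, and put $B_0=Cl(w)$. The set $N(c)\cap B_0$ is large, and $m_3\le\delta(c-1)$. So (P5) applies on $I=N(c)\cap B_0\cap[m_3,c)$. Since the entries $\sigma_{c,I}$ are measured, $\gamma(A,B_0)=1$.

For $u\in pa'(c)$, Lemma 5(b) gives $\gamma(A_u,B_0)\,a_u|_I\in L_c|_I$. Thus either $\gamma(A_u,B_0)=0$ or $u\in pa(c)$. We can therefore compare coefficients in (6) on $I$:
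$$\lambda_{cu}=\lambda'_{cu}\,\gamma(A_u,B_0)\qquad(u\in pa(c)).$$
By (P4), $c$ has a parent in every block, so no $\gamma(C,B_0)$ is zero. It follows that $pa'(c)=pa(c)$.

We may now compare coefficients in (6) for every block $B$. For a parent $u$ in the block $C$, we get $\gamma(A,B)\lambda_{cu}=\lambda'_{cu}\gamma(C,B)$. Taking $B=C$ gives $\lambda'_{cu}=\gamma(A,C)\lambda_{cu}$. Hence, for all blocks,
$$\gamma(A,B)=\gamma(A,C)\,\gamma(C,B).$$
Taking $B=A$ shows that $\gamma(A,C)^2=1$. Fix a block $C$ and a choice of the $A_u$, and put $s_u=\gamma(A_u,C)$. Then (5) proves the lemma whenever $\max(u,w)\ge m_3$. Moreover, $\lambda'_{cu}=s_cs_u\lambda_{cu}$ for all $c\in Y\cap(n/4,n/2]$.

*Step 3: the earliest variables.* Put $\Delta_{uw}=s_us_w\sigma'_{uw}-\sigma_{uw}$ for $u,w\le n_0$. This vanishes unless $u,w<m_3$. For $w<m_3$ and $c\in Y\cap(n/4,n/2]$, equation (1) in the two models gives
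$$0=\Delta_{cw}=\sum_{u<m_3}\lambda_{cu}\Delta_{uw}.$$
By (P3), this linear system has full column rank. So $\Delta=0$. Q.E.D.

*Proof of Theorem 1.* We first show that the signs are constant on the components of $H$. Since $n(1-q)^{2R}<1$, some set of at most $2R$ variables contains an $H$-neighbor of every variable. If such a set has several connected pieces within one component of $H$, then two of them are at distance at most three, and adding two variables joins them. Repeating this, we obtain a set $W$ of at most $6R$ variables that contains a neighbor of every variable and meets each component in a connected set.

Fix $W$ before drawing the order. With probability at least $1-12R(\ell+\tau)/n=1-o(1)$, it lies in $(2\ell,n_0]$. Assume that it does. By Lemma 8 and (P2), $s_u=s_w$ whenever $u\le n_0$ is a neighbor of $w\in W$. So the signs are constant on the part of each component within $[n_0]$, and we extend them to be constant on whole components.

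Replace each $\lambda'_{cu}$ by $s_cs_u\lambda'_{cu}$. This gives another rival on the same graph, whose covariances are $s_us_w\sigma'_{uw}$. It remains to prove that this rival has $\Sigma'=\Sigma$.

We show by induction, for $n_0\le j\le n$, that $[j]$ is ancestral in $G'$ and that $\Sigma'=\Sigma$ on $[j]^2$. Lemmas 7 and 8 give the case $j=n_0$. Assume the claim for $j<n$, and put $c=j+1$. Among the $G'$-ancestors of $c$ outside $[j]$, choose one, $x$, whose $G'$-parents all lie in $[j]$. Then $f(x)=c$. For each $u\in pa'(x)$, Lemma 5(b) puts $a_u$ in $L_c$ on the coordinates $N(c)\cap[j]$. By (P5),
$$pa'(x)\subseteq pa(c).$$

Let $I=N(x)\cap[j]$. Equation (1) in the two models gives
$$\sum_{y\in pa(x)}\lambda_{xy}\,a_y|_I=a_x|_I=\sum_{u\in pa'(x)}\lambda'_{xu}\,a_u|_I\ \in\ L_c|_I.\tag{7}$$

Suppose that $x>c$. By (P4) and (P5), $x$ has a parent $y$ with $a_y|_I\notin L_c|_I$. Choose a linear form that vanishes on $L_c|_I$ but not on $a_y|_I$, with coefficients in the field of the parameters of $[x-1]$. Applying it to (7) gives a nontrivial linear relation among the coefficients of $x$ over that field. This contradicts genericity.

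Hence $x=c$, so $[c]$ is ancestral in $G'$. By (7) and (P5), the two models give $c$ the same coefficients. Equation (1) then gives $\sigma'_{cw}=\sigma_{cw}$ for all $w<c$, and $\sigma_{cc}$ is measured. This completes the induction.

Finally, $\theta$ and $\theta'$ are both generic, and the same minors vanish in $\Sigma$ and $\Sigma'$. So $G$ and $G'$ have the same d-separations. Q.E.D.

## 5 Conclusion

For random linear systems in the range of Theorem 1, the parametric constraints suggested in [5] determine as much as a unified dataset would. What matters is how many variables each variable is measured with. Once this number exceeds the average degree of the graph by any fixed factor, the pattern of overlap affects only a choice of signs. The number of covariances measured can then be arbitrarily close, in ratio, to the number of unknown parameters.

These results concern identification and consistency. They give no efficient search procedure and no finite-sample bound. The exponent 21 has not been optimized. Some growth of the degree is necessary, however: if $pn$ is constant and the design consists of two halves, then with high probability some edge between the halves forms a whole component of $G$ and leaves no trace in either dataset. It remains open whether the threshold $q=p$ persists when both $pn$ and $qn$ are polylogarithmic, and what replaces it when some causes are measured in no dataset.
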